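# Debiasing Conditional Stochastic Optimization at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional stochastic optimization with $T$ nested conditional expectations. Known estimators branch at every level, so their cost grows exponentially with $T$, and the best known rate for finding an $\varepsilon$-stationary point at general depth is $O(\varepsilon^{-4})$. For smooth nonexpansive links and bounded conditional variances, we construct an exactly unbiased estimator of the objective with finite variance and expected cost $\exp(\tilde O(T^{3/8}))$. With bounded higher derivatives, it yields an $\varepsilon$-stationary point at cost $\varepsilon^{-3}\exp(\tilde O(T^{3/8}))$, which in $\varepsilon$ is the optimal rate of ordinary stochastic optimization. We also prove that every algorithm needs $\exp(\Omega(T^{3/8}))$ oracle calls, even at constant accuracy. The cost of depth is therefore a stretched exponential with exponent exactly $3/8$.

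## 1 Introduction

We consider the following problem with $T\ge2$ levels:
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E\Big[f_1\Big(\mathbb E_1\big[f_2\big(\cdots f_{T-1}(\mathbb E_{T-1}[g(x)])\cdots\big)\big]\Big)\Big].\tag{MCCO}$$
Here $\xi_1,\dots,\xi_T$ is a stochastic process with arbitrary dependence, and $\mathbb E_t$ conditions on the history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. The *link* $f_t:\mathbb R^p\to\mathbb R^p$ depends on $\xi_{[t]}$, and $g:\mathbb R^d\to\mathbb R^p$ depends on $\xi_{[T]}$. The link $f_1$ is real valued, and we pad it with zeros.

The case $T=2$ is conditional stochastic optimization (CSO) [Hu et al., 2020]. Şen et al. [2026] call the general case *multistage conditional compositional optimization*. Its applications include dynamic risk measures, distributionally robust bandits, and control under serially dependent noise.

Passing a sample average through a nonlinear link creates bias. For $T=2$, biased gradient methods cost $O(\varepsilon^{-6})$, or $O(\varepsilon^{-5})$ with variance reduction [Hu et al., 2020]. Multilevel Monte Carlo gives $O(\varepsilon^{-4})$ [Hu et al., 2021]. He and Kasiviswanathan [2023] use higher-order smoothness to reach $O(\varepsilon^{-3.5})$, and propose multi-level problems as a next target. For general fixed $T$, Şen et al. [2026] obtain $O(\varepsilon^{-4})$.

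Two questions remain. Can one attain, at every depth, the $\varepsilon^{-3}$ rate that is optimal without nesting [Arjevani et al., 2023]? And how must the cost grow with the depth? Recursive multilevel estimators pay a constant factor per level, as Syed and Wang [2023] point out for theirs.

**Our Contributions.** We answer both questions (Table 1). In this summary, $\tilde O$ hides logarithms and problem constants.

**(a)** We show that $\tilde O(T^{3/8})$ nested rounds of sampling suffice to approximate a smooth nest of depth $T$. We then remove the remaining bias exactly. This needs only Lipschitz Jacobians and second moments (Theorem 1).

**(b)** With bounded derivatives up to order four, we find an $\varepsilon$-stationary point at expected cost $\varepsilon^{-3}\exp(\tilde O(T^{3/8}))$. The bound contains no logarithm of $\varepsilon$ and no explicit dimension (Theorem 2).

**(c)** Every algorithm needs $\exp(\Omega(T^{3/8}))$ calls, already in dimension polynomial in $T$ (Theorem 3).

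| Task | Old bound | Our bound |
|---|---|---|
| Estimate $F(x)$ | $O(\varepsilon^{-2})$, $T$ fixed [Syed and Wang, 2023; Şen et al., 2026] | $\varepsilon^{-2}\exp(\tilde O(T^{3/8}))$ |
| Find a stationary point | $O(\varepsilon^{-4})$, $T$ fixed [Şen et al., 2026] | $\varepsilon^{-3}\exp(\tilde O(T^{3/8}))$ |
| Lower bound in $T$, either task | none known to us | $\exp(\Omega(T^{3/8}))$ |

*Table 1: Cost for smooth instances of MCCO. Our bounds are for nonexpansive links (see Remark 1).*

Appendix A discusses other related work and the origins of our tools.

**Notation.** Vectors carry the Euclidean norm and derivatives the operator norm, unless $\|\cdot\|_F$ is written. RMS means root mean square. An *oracle call* either draws $\xi_{t+1}$ given a history, or evaluates a link or $g$, with derivatives, at one point and one history. *Cost* is the number of calls. Conditional expectations are defined by the sampling kernels, so they make sense at every history. Constants in $O(\cdot)$ are absolute from here on.

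**Definition 1 ($\varepsilon$-stationary point).** A random point $x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla F(x)\|^2\le\varepsilon^2$.

## 2 Pathwise Splitting as a Tool for Depth Reduction

Proofs for this section are in Appendix B. Fix $x$, let $f_T$ be the constant map $g(x)$, and put $C_T=0$. Then $F(x)=C_0$, where
$$C_{t-1}=\mathbb E_{t-1}f_t(C_t).\tag{1}$$

**Assumption 1 (Lipschitz continuity and smoothness).** Every link is $1$-Lipschitz and has an $L$-Lipschitz Jacobian.

**Assumption 2 (Bounded variance).** The expectations in (1) exist, and $\mathbb E_{t-1}\|f_t(C_t)-C_{t-1}\|^2\le\sigma^2$ for all $x$, $t$ and histories.

We take $L,\sigma\ge1$ and write
$$\Gamma=(L\sigma)^{1/4}\,T^{3/8}.$$

**Remark 1.** Links with Lipschitz constants $\ell_t$ become nonexpansive when $C_t$ is multiplied by $\ell_1\cdots\ell_t$, which rescales $L$ and $\sigma$. If these products are exponentially large, even linear links force exponential cost by amplifying the variance. Assumption 1 separates that effect from the cost of nesting.

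Smoothness enters through one inequality. It says that a link which nearly preserves a distance can be reversed by its transposed Jacobian, even when the two points are far apart.

**Lemma 1 (Reversibility).** Let $f$ satisfy Assumption 1, and put $e=y-z$ and $e'=f(y)-f(z)$. Then
$$\|e-Df(z)^\top e'\|^2\le(1+L\|e\|)\,(\|e\|^2-\|e'\|^2).$$

For two solutions of (1), the losses $\|e\|^2-\|e'\|^2$ have a bounded expected sum. Their difference therefore almost obeys a *forward* linear recursion. We use that recursion to precondition an iteration that alternates between solving along a single path and taking conditional expectations. Each iteration adds one level of nested sampling.

**Definition 2 (Estimator).** A *solution on $[a,b]$* is any family $C_t(\xi_{[t]})$, $a\le t\le b$, satisfying (1) for $a<t\le b$. An *$R$-estimator* for it takes $t\in[a,b]$ and a history, and estimates $C_t$ with RMS error at most $R$. It must be unbiased when $t=b$. Every call uses fresh randomness.

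Given an $R$-estimator, put $H=b-a$ and cut $[a,b]$ into at most $Q$ windows of length at most $\lceil H/Q\rceil$. On each window $[a',b']$, take the solution whose terminal value is the *mean* of the estimator at $b'$. Its values at $t\in(a',b']$, and at $t=a$ for the first window, form the *reference process* $c_t$.

Nonexpansiveness keeps each window solution within $R$ of $C$ at every history. The given estimator is thus a $2R$-estimator for each window solution.

**Lemma 2 (Halving).** In this setting, suppose that $C$ has conditional variances at most $\bar\sigma^2$, in the sense of Assumption 2. Let $\kappa=1+LR$ and $M=\min\{QR,\bar\sigma\sqrt H\}$. Suppose a subroutine estimates $c_t$ at every history with RMS error at most $R/(\kappa H)$. Then there is an $R/2$-estimator for $C$ that makes $\Theta^{O(N)}$ calls to the oracle, the subroutine and the given estimator, where
$$N=O\big(1+(\kappa QH)^{1/4}M/R\big),\qquad \Theta=HQ\,(2+R/\bar\sigma+\bar\sigma/R).$$

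Applying the lemma recursively to the windows supplies the subroutine.

**Proposition 1 (Coarse guarantee).** Under Assumptions 1 and 2, for every $\delta\in(0,1/2]$ there is a $\delta$-estimator for $C$ on $[0,T]$ with cost $\exp\big(O(\Gamma\log^9(TL\sigma/\delta))\big)$.

## 3 Applying Depth Reduction in the MCCO Problem

We invoke Proposition 1 only at an accuracy that does not depend on $\varepsilon$. We then linearize the links at the coarse estimates and add rare random corrections. Proofs are in Appendix C.

**Proposition 2 (Bias removal).** Consider a system (1) that satisfies Assumption 2 and whose values $C_t$ lie in a known closed convex set $\mathcal Y$. Suppose that on $\mathcal Y$ the Jacobians are $L$-Lipschitz and have norm at most $1+1/T$. Let $\delta=(160L\sigma)^{-2}T^{-3}$. From a $\delta$-estimator of cost $\mathcal N\ge1$, one obtains an unbiased estimator of $C_0$ with variance at most $17T^2\sigma^2$ and expected cost at most $10T\mathcal N$.

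Propositions 1 and 2 together give our first theorem.

**Theorem 1 (Unbiased estimation).** Under Assumptions 1 and 2, $F(x)$ has an unbiased estimator with variance at most $17T^2\sigma^2$ and expected cost $\exp\big(O(\Gamma\log^9(2TL\sigma))\big)$.

For optimization we add higher-order regularity, as He and Kasiviswanathan [2023] do. Second moments still suffice.

**Assumption 3 (Regularity).** For some $G\ge1$, the links are $C^4$ with third and fourth derivatives bounded by $G$. The map $g$ is $C^1$, and at every history
$$\mathbb E_{T-1}\|\nabla g(x)\|_F^2\le G^2,\qquad \mathbb E_{T-1}\|\nabla g(x)-\nabla g(x')\|_F^2\le G^2\|x-x'\|^2.$$
Moreover, $F(x^0)-\inf F\le\Delta$.

**Lemma 3 (Unbiased gradients).** Under Assumptions 1–3, there is $S=(2TL\sigma G)^{O(1)}$ such that $F$ is $S$-smooth, and there are estimators $U$ and $D$ with
$$\mathbb EU(x)=\nabla F(x),\qquad \mathbb E\|U(x)\|^2\le S^2,$$
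$$\mathbb ED(x,x')=\nabla F(x')-\nabla F(x),\qquad \mathbb E\|D(x,x')\|^2\le S^2\|x-x'\|^2.$$
Each has expected cost $\exp\big(O(\Gamma\log^9(2TL\sigma G))\big)$. They query two derivatives of the links and one of $g$.

**Algorithm 1 (Debiased SpiderBoost).** Set $B_1=\lceil2S^2\varepsilon^{-2}\rceil$, $B_2=\lceil\sqrt{B_1}\rceil$ and $K=1+\lfloor8S\Delta\varepsilon^{-2}\rfloor$. For $k=0,\dots,K-1$:

1. If $k=0$, or otherwise with probability $1/B_2$, let $v^k$ be the average of $B_1$ copies of $U(x^k)$.
2. In the remaining case, let $v^k$ be $v^{k-1}$ plus the average of $B_2$ copies of $D(x^{k-1},x^k)$.
3. Set $x^{k+1}=x^k-v^k/(2S)$.

Return a uniformly chosen point among $x^0,\dots,x^{K-1}$.

**Theorem 2 (Convergence).** Under Assumptions 1–3, for $0<\varepsilon\le1$, Algorithm 1 returns an $\varepsilon$-stationary point at expected cost
$$(1+\Delta)\,\varepsilon^{-3}\exp\big(O(\Gamma\log^9(2TL\sigma G))\big).$$

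## 4 A Matching Lower Bound for the MCCO Problem

The next result allows the algorithm to choose arbitrary histories and to see derivatives of every order.

**Theorem 3 (Lower bound).** There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $L,\sigma\ge1$ and $L\sigma\le\sqrt T$. There is a family of instances satisfying Assumptions 1–3, with $d=1$, convex $F$, and $p,G,\Delta\le T^{O(1)}$, on which each of these tasks has worst-case expected cost at least $\exp(c\Gamma)$:

- finding a $1/10$-stationary point;
- estimating $F$ at a prescribed point with RMS error $1/10$.

Polynomial values of $G$ and $\Delta$ affect only the logarithms in the exponent of Theorem 2. Hence the optimal cost of both tasks is $\exp(\tilde\Theta(\Gamma))$ in this range.

The hard instance hides a key at each node of a tree. A key is created by many small rotations, which waste little signal, and learning it requires solving two independent subproblems. The maps that hide the keys have large curvature. The following lemma spreads that curvature over many stages. Both proofs are in Appendix D.

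**Lemma 4 (Slowing down).** Let $\Phi$ be a nonexpansive self-map of a Euclidean space. For an integer $\nu\ge1$, put $c_i=\cos\frac{i\pi}{2\nu}$ and $s_i=\sin\frac{i\pi}{2\nu}$. For $0\le i<\nu$ define
$$\Phi^{(i)}(X,Y)=\Big(\frac{c_{i+1}}{c_i}X,\ \frac{s_i}{s_{i+1}}Y+\gamma_i\Phi(X)\Big),\qquad\gamma_i=\frac{c_i^2-c_{i+1}^2}{c_is_{i+1}}.$$
Each $\Phi^{(i)}$ is nonexpansive, and $\gamma_i\le\pi/\nu$. Applied in order, these maps send $(X,Y)$ to $(0,\tilde\Phi(X))$, where
$$\tilde\Phi(X)=\sum_{i<\nu}\frac{c_i^2-c_{i+1}^2}{c_i}\,\Phi(c_iX).$$
If $\Phi$ is within $\rho$ of a positively homogeneous map on a ball around $0$, then $\tilde\Phi$ is within $2\rho$ of that map on the ball.

## 5 Concluding Remarks

For sufficiently smooth links, conditional nesting leaves the $\varepsilon^{-3}$ rate intact, and its price in the depth is $\exp(\tilde\Theta(T^{3/8}))$. The depth bound is asymptotic, and we have not optimized its logarithms. For small $T$, Proposition 2 can use plain nested sampling as its coarse estimator. The lower bounds in $\varepsilon$ and in $T$ come from different instances, and we do not prove that they multiply. The exponent of $T$ also remains open when derivatives beyond the second are bounded independently of $T$.

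## A Missing Details from Section 1

### A.1 Other Related Work

**Nested problems.** Zhang and Xiao [2021] reach $\varepsilon^{-3}$ for compositions with independent levels. There each inner expectation is a single vector that can be tracked across iterations, whereas here it is a function of the history. Hu et al. [2024] combine multilevel Monte Carlo with variance reduction for problems including CSO, and we claim no priority for the exponent $3$ when $T=2$. The unbiased finite-variance estimator of Syed and Wang [2023] assumes moments of order exponential in the depth.

**Dependence on depth.** Polynomial dependence is known under special structure. Beck et al. [2020] treat links that are $O(1/T)$ perturbations of the identity. Chen and Goldberg [2018] treat optimal stopping at fixed accuracy, and also replace deep nesting by a few rounds of pathwise computation.

**Borrowed tools.** Our iteration is a preconditioned Peaceman–Rachford splitting [Lions and Mercier, 1979]. Separating pathwise solves from adaptedness is the idea of progressive hedging [Rockafellar and Wets, 1991]. Proposition 2 uses randomized telescoping [Rhee and Glynn, 2015] and a form of the median trick [Nemirovski and Yudin, 1983]. Algorithm 1 and its analysis follow SpiderBoost and PAGE [Wang et al., 2019; Li et al., 2021]. Hiding random directions behind flat regions is standard in oracle lower bounds [Carmon et al., 2020]. The small rotations are inspired by interaction-free measurement [Kwiat et al., 1995].

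## B Missing Details from Section 2

### B.1 Proof of Lemma 1

For every vector $h$,
$$\|e-h\|^2\ge\|e'-(f(z+h)-f(z))\|^2\ge\|e'\|^2-2\langle Df(z)^\top e',h\rangle-L\|e\|\|h\|^2.$$
Put $r=e-Df(z)^\top e'$. Rearranging gives $2\langle r,h\rangle\le\|e\|^2-\|e'\|^2+(1+L\|e\|)\|h\|^2$. Take $h=r/(1+L\|e\|)$. ∎

### B.2 Proof of Lemma 2

At time $b$, average four calls to the given estimator. Otherwise fix the requested time $t_0<b$ and its history, and condition on that history throughout.

A *path* consists of a simulated continuation together with one output $\hat c_t$ of the subroutine at each time $t_0\le t<b$. Let $\mathcal G_t$ be generated by $\xi_{[t]}$ and $(\hat c_s)_{s\le t}$. Processes $u=(u_t)_{t_0\le t<b}$ carry the norm $|u|=(\sum_t\mathbb E\|u_t\|^2)^{1/2}$. The map $(Pu)_t=\mathbb E[u_t\mid\mathcal G_t]$ is an orthogonal projection.

**Step 1: energy of the reference.** Put
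$$e_t=C_t-c_t,\quad e'_t=f_t(C_t)-f_t(c_t),\quad\bar e_{t-1}=\mathbb E_{t-1}e'_t,\quad\ell_t=\|e_t\|^2-\|e'_t\|^2.$$
The three vectors have norm at most $R$. Also $\bar e_t=e_t$, except at the fewer than $Q$ interior window endpoints. The identity
$$\mathbb E\ell_t+\mathbb E\|e'_t-\bar e_{t-1}\|^2=\mathbb E\|e_t\|^2-\mathbb E\|\bar e_{t-1}\|^2$$
telescopes within each window. Hence
$$\sum_{t_0<t\le b}\mathbb E\big[\ell_t+\|e'_t-\bar e_{t-1}\|^2\big]\le QR^2.\tag2$$
By Lemma 1,
$$\|e_t-Df_t(c_t)^\top e_{t-1}\|\le\sqrt{\kappa\ell_t}+\|e'_t-\bar e_{t-1}\|+\|\bar e_{t-1}-e_{t-1}\|.$$
Minkowski's inequality then gives
$$\Big(\sum_{t_0<t<b}\mathbb E\|e_t-Df_t(c_t)^\top e_{t-1}\|^2\Big)^{1/2}\le4\sqrt{\kappa Q}\,R.\tag3$$

**Step 2: preconditioning.** Let $\omega=\min\{1,\sqrt{\kappa Q/H}\}$, so that $\omega\sqrt H\ge1$. Put $A_t=Df_t(\hat c_t)$ and define, on each path,
$$(\mathcal Ku)_{t_0}=u_{t_0},\qquad(\mathcal Ku)_t=u_t-(1-\omega)A_t^\top u_{t-1}\quad(t>t_0).$$
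Then $\|\mathcal K\|\le2$, $\|\mathcal K^{-1}\|\le1/\omega$, and
$$(\mathcal K^{-\top}m)_t=\sum_{s\ge t}(1-\omega)^{s-t}A_{t+1}\cdots A_s\,m_s.$$

Suppose $m$ is a martingale difference sequence, meaning that $m_s$ is $\mathcal G_{s+1}$-measurable and has mean zero given $\mathcal G_s$. The terms of this sum are then orthogonal and have conditional mean zero. Thus $P\mathcal K^{-\top}m=0$ and
$$|\mathcal K^{-\top}m|\le|m|/\sqrt\omega.\tag4$$
Inequality (4) also holds for any $m$ supported at a single time.

Let $(\mathcal Fu)_{t-1}=f_t(u_t)$, with the convention $u_b=C_b$. Define
$$\mathcal A(v)=\mathcal K^{-\top}(u-\mathcal Fu),\qquad\text{where }u=\hat c+\mathcal K^{-1}v.$$
On every path, $\mathcal A$ is $2\omega^{-2}$-Lipschitz and satisfies
$$\langle\mathcal Av-\mathcal Av',v-v'\rangle\ge\tfrac12\|u-u'\|^2-\tfrac12\|\mathcal Fu-\mathcal Fu'\|^2\ge\tfrac12\|v_{t_0}-v'_{t_0}\|^2.\tag5$$

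Put $v^*=\mathcal K(C-\hat c)$ and $w^*=\mathcal Av^*$. Then $Pv^*=v^*$. Since $C-\mathcal FC$ is a martingale difference sequence, $Pw^*=0$ and $|w^*|\le\bar\sigma\sqrt{H/\omega}$.

For $t>t_0$ we have $(\mathcal Ke)_t=\omega e_t+(1-\omega)(e_t-A_t^\top e_{t-1})$. Replacing $Df_t(c_t)$ by $A_t$ in (3) adds at most $LR|c-\hat c|\le R$. Also $|\mathcal K(c-\hat c)|\le2R$. Therefore
$$|v^*|\le R+\omega\sqrt HR+4(1-\omega)\sqrt{\kappa Q}R+R+2R\le D_1:=9\omega\sqrt HR.$$

Next, $w^*-\mathcal A(0)$ is $\mathcal K^{-\top}$ applied to the sum of three processes:

- the martingale differences $\bar e_t-e'_{t+1}$, of norm at most $\sqrt QR$ by (2);
- the fewer than $Q$ nonzero terms $e_t-\bar e_t$, each of norm at most $2R$;
- the process $(c-\mathcal Fc)-(\hat c-\mathcal F\hat c)$, of norm at most $2R/\sqrt H$.

Use (4) for the first two and $\|\mathcal K^{-1}\|\le\sqrt H$ for the third. This gives $|w^*-\mathcal A(0)|\le5QR/\sqrt\omega$. Choose $w^0=\mathcal A(0)$ if $M=QR$, and $w^0=0$ otherwise. In both cases
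$$|w^*-w^0|\le D_2:=5M/\sqrt\omega.$$

**Step 3: the exact iteration.** Let $\lambda=D_1/D_2$ and $z^0=\lambda w^0$. Iterate
$$v^k=(I+\lambda\mathcal A)^{-1}z^k,\qquad y^k=2v^k-z^k,\qquad z^{k+1}=(2P-I)y^k.$$
Because $\mathcal A$ is monotone and Lipschitz, the maps $z^k\mapsto v^k$ and $z^k\mapsto y^k$ are well defined and nonexpansive on each path. The point $z^*=v^*+\lambda w^*$ is fixed, with $y^*=v^*-\lambda w^*$.

Since $2P-I$ is an isometry, (5) yields
$$|z^{k+1}-z^*|^2=|z^k-z^*|^2-4\lambda\,\mathbb E\langle\mathcal Av^k-w^*,v^k-v^*\rangle\le|z^k-z^*|^2-2\lambda\,\mathbb E\|v^k_{t_0}-v^*_{t_0}\|^2.$$
We have $|z^0-z^*|\le2D_1$ and $\hat c_{t_0}+v^*_{t_0}=C_{t_0}$. Thus
$$\hat c_{t_0}+\frac1N\sum_{k<N}v^k_{t_0}\tag6$$
estimates $C_{t_0}$ with mean square error at most $2D_1D_2/N$. For $N=\lceil1440\sqrt{\omega H}\,M/R\rceil$ its RMS error is at most $R/4$. This $N$ obeys the stated bound, since $\sqrt{\omega H}\le(\kappa QH)^{1/4}$.

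**Step 4: sampling.** Put $\rho=R/(12N)$. We compute approximations $\hat z^k$ on any given path by recursion on $k$. Suppose for now that $z^0$, and the resolvent at $\hat z^k$, can be computed with error $\rho$ in the norm $|\cdot|$. Call the computed resolvent $\hat v^k$, and put $\hat y^k=2\hat v^k-\hat z^k$.

For each $t$, draw $n$ fresh paths that share $\mathcal G_t$ with the given path, and compute $\hat y^k_t$ independently on each. Let $\hat z^{k+1}_t$ be twice their average, minus $\hat y^k_t$ on the given path.

The operator $P$ remains an orthogonal projection when the internal randomness is added to the probability space. Since $v^*$ is adapted, the errors $\delta_k=|\hat z^k-z^k|$ satisfy
$$\delta_{k+1}\le\delta_k+2\rho+\frac2{\sqrt n}|\hat y^k-v^*|,\qquad|\hat y^k-v^*|\le\delta_k+2\rho+2D_1+\lambda|w^*|.$$
Take $n=\lceil4(3D_1+\lambda\bar\sigma\sqrt{H/\omega})^2/\rho^2\rceil$. Induction gives $\delta_k\le(3k+1)\rho$ for $k<N$, so $|\hat v^k-v^k|\le R/4$. The computed version of (6) therefore has RMS error at most $R/2$.

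It remains to compute the resolvents. Replace $C_b$ by an average of calls to the given estimator, with RMS error at most $\rho\omega/(2\lambda)$. This shifts $\lambda\mathcal A$ by a term independent of $v$ and of norm at most $\rho/2$. It therefore changes $z^0$ and each resolvent by at most $\rho/2$.

With $\mu=1+2\lambda/\omega^2$, the iteration $v\leftarrow v-\mu^{-2}(v+\lambda\mathcal Av-z)$ contracts by the factor $(1-\mu^{-2})^{1/2}$ on every path. Started from $0$, its initial error is at most $5D_1$. So $O(\mu^2\log(10D_1/\rho))$ iterations reach error $\rho/2$, and each uses at most $H$ link evaluations.

All these counts are $\Theta^{O(1)}$, and the recursion has depth $N$. ∎

### B.3 Proof of Proposition 1

Let $\Lambda=\log(TL\sigma/\delta)$ and $J=\lceil\log_2(12L\sigma T^2)\rceil=O(\Lambda)$.

For an initial estimator, simulate one continuation and set $u_T=0$ and $u_{t-1}=f_t(u_t)$. Each step adds at most $\sigma$ to the RMS error, so this is a $\sigma T$-estimator. We halve its error $O(\Lambda)$ times.

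Call one halving a *task*, and call $s=H(1+LR)$ its *size*. A task with $H=1$ is solved by plain averaging at both times. Any other task uses Lemma 2. Its subroutine comes from $J$ successive halving tasks on the relevant window, starting from the given $2R$-estimator. This is accurate enough whenever $2s\le2^J$, which holds for all the sizes below. Costs multiply under composition, so their logarithms add.

**Top-level tasks.** These have $H=T$, $\bar\sigma=\sigma$ and $s\le2L\sigma T^2$. Use $Q=\lceil R/(\sigma\sqrt T)\rceil$.

If $R\le\sigma\sqrt T$, then $Q=1$ and $N=O(\Gamma)$. If $R=r\sigma\sqrt T$ with $r>1$, then
$$(\kappa QT)^{1/4}M/R\le(4r^2L\sigma T^{3/2})^{1/4}/r=O(\Gamma).$$
In both cases the subtasks have size at most $\lceil T/Q\rceil(1+2LR)\le6\Gamma^4$.

**Other tasks.** Use $Q=64J^4$, so that $N=O(J^5s^{1/4})$. If $H\le Q$, the subtasks have length one. Otherwise their size is at most $4s/Q=s/(2J)^4$.

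**Total cost.** The recursion has depth at most $2+\log_2T$. At each level, $R$ grows by at most a factor $2$ and shrinks by at most a factor $2^J$. Every solution encountered is therefore within $\sigma T^{O(1)}$ of the original $C$. Below the top level we may thus take $\bar\sigma=\sigma T^{O(1)}$. It follows that $\log\Theta=O(\Lambda^2)$ throughout, and that tasks of length one have log-cost $O(\Lambda^2)$.

We claim that a task below the top level has log-cost at most $c'J^5\Lambda^2s^{1/4}$, for an absolute constant $c'$. This is immediate when $H\le Q$. When $H>Q$, induction shows that its $J$ subtasks contribute at most half of the bound. Lemma 2 contributes at most the other half if $c'$ is large.

The total log-cost is therefore $O(\Lambda\cdot J\cdot J^5\Lambda^2\,\Gamma)=O(\Lambda^9\Gamma)$. ∎

## C Stationary Point Convergence Proofs from Section 3

### C.1 Proof of Proposition 2

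Write $\mathcal L_t[u](y)=f_t(u)+Df_t(u)(y-u)$. Put $\delta_j=2^{-j}\delta$ and $V=17T^2\sigma^2$. Any product of at most $T$ Jacobians has norm below $3$. All bounds below hold at every history.

**Pilots.** Take three independent estimates of $C_t$ with RMS error at most $\delta_j$. Choose a point from the closest pair and project it onto $\mathcal Y$. Call the result $u^j_t$.

Let the three errors be $\epsilon_1\le\epsilon_2\le\epsilon_3$. The closest pair is at distance at most $2\epsilon_2$ and contains one of the two best points. So the pilot's error is at most $3\epsilon_2$. Since $\epsilon_2^4\le\sum_{i<l}\epsilon_i^2\epsilon_l^2$, independence gives
$$\mathbb E\|u_t^j-C_t\|^4\le243\,\delta_j^4\le(4\delta_j)^4.$$
In particular, $\mathcal L_t[u^j_t](C_t)-f_t(C_t)$ has RMS at most $8L\delta_j^2$.

Define $\mu^j_T=0$ and $\mu^j_{t-1}=\mathbb E_{t-1}\mathcal L_t[u_t^j](\mu_t^j)$, where the expectation also averages over the pilot. Backward induction gives
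$$\|\mu_t^j-C_t\|\le24LT\delta_j^2.\tag7$$

By induction on $j$, we construct the pilots $u^j_t$ and unbiased estimators $W^j_t$ of $\mu^j_t$. Each $W^j_t$ will have variance at most $V$ and expected cost at most $X=10T\mathcal N$.

**Level zero.** Build $u^0$ from the given estimator. Along one continuation, set
$$W^0_t=\mathcal L_{t+1}[u^0_{t+1}]\circ\cdots\circ\mathcal L_T[u^0_T](0).$$
The maps are affine. Given its history, each pilot is independent of all later randomness. So $W^0_t$ has mean $\mu^0_t$. Its RMS distance from $C_t$ is at most $3T(\sigma+8L\delta^2)\le4T\sigma$, and its cost is at most $5T\mathcal N$.

**Level $j\ge1$.** Let $w^j_t$ be the average of $n_j=\lceil4V/\delta_j^2\rceil$ copies of $W_t^{j-1}$. It has mean $\mu_t^{j-1}$. By (7), its RMS distance from $C_t$ is at most $\delta_j/2+96LT\delta_j^2\le\delta_j$. Build $u^j$ from three copies of $w^j$.

Along one continuation, draw $u^j_s$, $u_s^{j-1}$ and $w_s^j$ independently at each time $s$. Set
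$$Z^j_t=\sum_{s=t+1}^TDf_{t+1}(u^j_{t+1})\cdots Df_{s-1}(u^j_{s-1})\Big(\mathcal L_s[u^j_s](w_s^j)-\mathcal L_s[u_s^{j-1}](w_s^j)\Big).$$
Subtracting the recursions for $\mu^j$ and $\mu^{j-1}$ and unrolling shows that $\mathbb EZ_t^j=\mu_t^j-\mu_t^{j-1}$. The bracket equals
$$\mathcal L_s[u^j_s](C_s)-\mathcal L_s[u^{j-1}_s](C_s)+\big(Df_s(u^j_s)-Df_s(u^{j-1}_s)\big)(w^j_s-C_s).$$
By independence, its RMS is at most $(8+32+12)L\delta_j^2$. Hence $Z^j_t$ has RMS at most $156LT\delta_j^2$.

Let $\chi_j$ be Bernoulli with mean $\delta_j^3$. With all ingredients independent, put
$$W^j_t=W_t^{j-1}+\chi_jZ_t^j/\delta_j^3,$$
and compute $Z^j_t$ only when $\chi_j=1$. Then $W^j_t$ has mean $\mu^j_t$, and its variance is at most
$$16T^2\sigma^2+156^2L^2T^2\sum_{i\ge1}\delta_i\le V.$$
Computing $Z^i_t$ costs at most $10Tn_iX$ in expectation. So the expected cost of $W_t^j$ is at most
$$5T\mathcal N+\sum_{i\ge1}10T\delta_i^3n_iX\le X/2+50TV\delta X\le X.$$
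This completes the induction.

Almost surely only finitely many $\chi_j$ are nonzero. The sequence $W_0^j$ converges in $L^2$, and its limit obeys the same bounds on variance and cost. By (7), the limit has mean $C_0$. ∎

### C.2 Proof of Lemma 3

By backward induction, $J_t=\nabla_xC_t$ exists and satisfies
$$J_{T-1}=\mathbb E_{T-1}\nabla g,\qquad J_{t-1}=\mathbb E_{t-1}[Df_t(C_t)J_t].$$
The same induction gives $\|J_t\|_F\le G$ and shows that $J_t$ is $L_F$-Lipschitz in Frobenius norm, with $L_F=G+TLG^2$. In particular, $F$ is $L_F$-smooth.

We embed gradients and their differences in a larger system. Fix $\theta\in(0,1]$, to be chosen below. First suppose $0<\|x-x'\|\le\theta$, and put $\eta=\|x-x'\|/\theta$. For $Y=(y,Z)\in\mathbb R^p\times\mathbb R^{p\times d}$, define
$$f^\sharp_t(Y)=(f_t(y),Df_t(y)Z),\qquad\phi_t(Y,\dot Y)=\Big(f_t^\sharp(Y),\ \frac{f_t^\sharp(Y+\eta\dot Y)-f^\sharp_t(Y)}\eta\Big).$$
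Put $g^\sharp=(g,\theta\nabla g)$, and use the terminal data $\big(g^\sharp(x),(g^\sharp(x')-g^\sharp(x))/\eta\big)$. The system with links $\phi_t$ then has the solution
$$Y_t(x)=(C_t(x),\theta J_t(x)),\qquad\dot Y_t=(Y_t(x')-Y_t(x))/\eta.$$
In each stage output, the components other than $y$ have conditional RMS at most $3\theta L_F$.

Let $\mathcal Y=\{\|Z\|_F\le r,\ \|\dot Y\|\le r\}$ with $r\le1/2$. Where $\|Z\|_F\le2r$, we have $\|Df_t^\sharp\|\le1+2Lr$, and the second and third derivatives of $f_t^\sharp$ are $O(L+G)$. The Jacobian of $\phi_t$ has diagonal blocks $Df^\sharp_t(Y)$ and $Df_t^\sharp(Y+\eta\dot Y)$. Its only nonzero off-diagonal block is
$$\int_0^1D^2f_t^\sharp(Y+s\eta\dot Y)[\dot Y]\,ds.$$
On $\mathcal Y$ this Jacobian is therefore $O(L+G)$-Lipschitz. Its norm is at most $1+1/T$ when $r$ is a small constant times $1/((L+G)T)$.

Let $\delta$ be the accuracy that Proposition 2 requires for this smoothness and for variance $2\sigma^2$. Choose $\theta=\min\{r,\delta\}/(6L_F)$. The solution then lies in $\mathcal Y$, and the variance bound holds. To obtain a $\delta$-estimator, apply Proposition 1 to the *original* system with accuracy $\delta/2$, and estimate every other component by zero.

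Proposition 2 now gives an unbiased estimate of $(Y_0,\dot Y_0)$ with variance at most $V'=34T^2\sigma^2$. Rescaling its two matrix blocks gives:

- an unbiased estimate of $\nabla F(x)$ with variance at most $V'/\theta^2$;
- an unbiased estimate of $\nabla F(x')-\nabla F(x)$ with variance at most $V'\|x-x'\|^2/\theta^4$.

If $\|x-x'\|>\theta$, divide the segment into $n$ equal pieces of length at most $\theta$. Estimate the difference on a uniformly chosen piece and multiply by $n$. Set $D(x,x)=0$. All claims now hold with $S^2=L_F^2+V'/\theta^4$. ∎

### C.3 Proof of Theorem 2

Let $q=1/B_2$ and $a_k=\mathbb E\|v^k-\nabla F(x^k)\|^2-S^2/B_1$. Lemma 3 gives $a_0\le0$ and
$$a_{k+1}\le(1-q)a_k+\tfrac q4\mathbb E\|v^k\|^2.$$
Hence $\sum_{k<K}a_k\le\frac14\sum_{k<K}\mathbb E\|v^k\|^2$. Smoothness gives
$$4S\big(F(x^{k+1})-F(x^k)\big)\le-\|\nabla F(x^k)\|^2-\tfrac12\|v^k\|^2+\|v^k-\nabla F(x^k)\|^2.$$
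Summing and taking expectations,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\frac{4S\Delta}K+\frac{S^2}{B_1}\le\varepsilon^2.$$
The expected number of calls to $U$ and $D$ is at most $B_1+2KB_2=O(S^2(1+\Delta)\varepsilon^{-3})$. Multiply by the cost in Lemma 3. ∎

## D Missing Details from Section 4

### D.1 Proof of Lemma 4

The norms of the two output differences are bounded by the matrix
$$\begin{pmatrix}c_{i+1}/c_i&0\\ \gamma_i&s_i/s_{i+1}\end{pmatrix}$$
applied to the norms of the two input differences. This matrix maps $(c_i,s_i)$ to $(c_{i+1},s_{i+1})$, and its transpose maps back. So one singular value is $1$. The other equals the determinant, which lies in $[0,1]$. Hence $\Phi^{(i)}$ is nonexpansive. Also $\gamma_i\le2(c_i-c_{i+1})/s_{i+1}\le\pi/\nu$.

Along the composition, $X_i=c_iX$ and
$$s_{i+1}Y_{i+1}=s_iY_i+\frac{c_i^2-c_{i+1}^2}{c_i}\Phi(c_iX).$$
Summing gives the formula for $\tilde\Phi$. That formula reproduces positively homogeneous maps, because $\sum_i(c_i^2-c_{i+1}^2)=1$. Its coefficients sum to at most $2\sum_i(c_i-c_{i+1})=2$, which proves the last claim. ∎

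### D.2 Proof of Theorem 3

**Parameters.** Choose a large absolute constant $c_1$, then a small one $c_0$. Put
$$k=\lfloor c_0\Gamma\rfloor,\quad m=5k,\quad\alpha=\frac\pi m,\quad\nu=\Big\lceil\Big(\frac{c_1k}{L\sigma}\Big)^{2/3}\Big\rceil,\quad\tau=\frac{\sigma\sqrt\nu}{100k},\quad R=130k^2\tau.$$
Take $T_0$ large enough that $k\ge20$. Let $n$ be the smallest multiple of $2\nu$ with $n\ge64(k+3)(R/\tau)^2$. Split $\{1,\dots,n\}$ into $\nu$ equal consecutive groups, and let $e=n^{-1/2}(1,\dots,1)$.

**The random tree.** Take a tree of depth $km$ in which the children of a node are indexed by vectors of $\nu$ signs, called *coins*. Nodes whose depth is a multiple of $m$ are *heads*. For a node $v$ other than the root, $\mathrm{hd}(v)$ is its nearest proper ancestor that is a head. The *block* of a head $h$ is $\{v:\mathrm{hd}(v)=h\}$.

Draw the following independently and uniformly:

- a sign $\beta$;
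- for each node, a *template* $t_v\in\{\pm1\}^n$;
- for each node, a *key* $a_v\in\{\pm n^{-1/2}\}^n$ satisfying $(a_v)_{2j}=-(a_v)_{2j-1}$ for all $j$.

Every key is a unit vector orthogonal to $e$.

Let $v$ be a child of $u$, and write $b=a_{\mathrm{hd}(v)}$. Define $s_v\in\{\pm1\}^n$ as follows. If $b_j<0$, then $(s_v)_j=(t_u)_j$. If $b_j>0$, then $(s_v)_j$ is $(t_u)_j$ times the coin of $v$ for the group containing $j$.

**The node maps.** Fix a $C^\infty$ function $\zeta$ with $\zeta=0$ on $[0,1]$, $0\le\zeta'\le1$, and $\zeta'=1$ on $[2,\infty)$. In any Euclidean space put
$$\mathsf S_r(w)=r\,\zeta(\|w\|/r)\,w/\|w\|,\qquad\mathsf S=\mathsf S_\tau,\qquad\Pi=I-\mathsf S_R.$$
Both $\mathsf S$ and $\Pi$ are nonexpansive. The map $\mathsf S$ vanishes on the ball of radius $\tau$ and moves points by at most $2\tau$. The map $\Pi$ fixes the ball of radius $R$, and its values have norm at most $2R$. Let $\psi(z)=\sqrt{z^2+\tau^2/n}-\tau/\sqrt n$, applied coordinatewise.

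On $\mathcal X=\mathbb R^{n\times2n}$ with the Frobenius norm, define $\Phi_v(X)$ in four steps.

1. *Unlock:* $(y,z)=\mathsf S(\Pi(X)^\top a_v)\in\mathbb R^n\times\mathbb R^n$. At a leaf, use $(y,z)=(Re,0)$ instead.
2. *Fold:* $\tilde z=\langle e,\psi(z)\rangle e+\mathsf S(\langle b,\psi(z)\rangle)\,b$.
3. *Rotate:* $y'=y\cos\alpha-\tilde z\sin\alpha$ and $z'=y\sin\alpha+\tilde z\cos\alpha$.
4. *Output:* $a_u(y',s_v\odot z')^\top$ if $u$ is not a head, and $y'(e,0)^\top$ if it is. Here $\odot$ is the coordinatewise product.

The root outputs the scalar $\beta\langle(e,0),\mathsf S(\Pi(X)^\top a_{\rm root})\rangle$, stored in a fixed entry.

Each step is nonexpansive and has second derivative $O(1/\tau)$. For the fold, this uses $|\psi''|\le\sqrt n/\tau$ and the fact that $e$ and $b$ are orthonormal with entries $\pm n^{-1/2}$. Except at leaves, $\Phi_v(0)=0$.

Let $\Phi_v^0$ be the *ideal* map, with $\mathsf S$ and $\Pi$ replaced by identities and $\psi$ by the absolute value. Except at leaves, it is positively homogeneous, nonexpansive, and within $5\tau$ of $\Phi_v$ on the ball of radius $R$. By Lemma 4, it is within $10\tau$ of $\tilde\Phi_v$ there. At leaves, $\Phi_v^0=\Phi_v$ is constant.

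**The instance.** The links act on $\mathcal X\times\mathcal X\times\mathbb R$, and carry the last coordinate unchanged.

- Passing from a node to a child takes $\nu$ stages. Each reveals one fair coin and has the identity link.
- Each internal node occupies $\nu$ stages without randomness. Their links are the maps of Lemma 4 for $\Phi_v$, and the last one applied also swaps the two copies of $\mathcal X$.
- At a leaf $v$, we set $g(x)=(\Phi_v,0,x)$.
- The outermost link is $\frac12\sqrt{1+(x-\rho)^2}$, where $\rho$ is the root's output.

This uses at most
$$13k^2\nu\le13k^2+13c_1^{2/3}k^{8/3}(L\sigma)^{-2/3}\le T$$
stages, because $\Gamma\le\sqrt T$ and $c_0$ is small. Pad with identity links.

All links are nonexpansive. The outermost one has second derivative at most $1$. The others have second derivative $O(1/(\nu\tau))$, which is at most $L$ when $c_1$ is large. The dimension and the third and fourth derivatives are $T^{O(1)}$.

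**The value.** Let $X_u$ be the true input at node $u$, that is, the average of its children's outputs. Nonexpansiveness gives $\|X_u\|\le R$.

Consider first the ideal maps. Suppose the heads at the bottom of a block unlock to $(r_0e,0)$. By induction, a node $u$ lying $i<m$ levels higher unlocks to
$$(y_j,z_j)=\frac{r_0}{\sqrt n}\begin{cases}(\cos i\alpha,\ (t_u)_j\sin i\alpha),&b_j<0,\\(\cos^i\alpha,\ 0),&b_j>0.\end{cases}$$
Indeed, the coordinatewise absolute value of $z$ lies in $\mathrm{span}(e,b)$, so the ideal fold returns it. Averaging over the coins then erases $z'_j$ exactly where $b_j>0$.

The head of the block therefore unlocks to $(\chi r_0e,0)$, where
$$\chi=\tfrac12(1+\cos^m\alpha)\ge1-\pi^2/(4m).$$
Thus $\chi^k\ge1/2$, and the ideal root output is $\beta\chi^kR$. Each level adds an error of at most $10\tau$. So the true root output is $\beta r$, with
$$R\ge r\ge R/2-10\tau(km+1)\ge5k^2\tau\ge1.$$
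Hence $F(x)=\frac12\sqrt{1+(x-\beta r)^2}$. It is convex, and $\Delta\le R\le T^{O(1)}$ from $x^0=0$.

**The variance.** The true inputs have the same form as the ideal ones:

- If $u$ is not a head, then $X_u=a_u(y,t_u\odot z)^\top$. Here $y,z\in\mathrm{span}(e,b)$ with $b=a_{\mathrm{hd}(u)}$, and $z$ vanishes where $b_j>0$.
- If $u$ is a head, then $X_u=y(e,0)^\top$ with $y\in\mathrm{span}(e,a_u)$.

In both cases the coefficients depend only on the depth. This follows by induction: $\mathsf S$ is radial, $\psi$ is even, and $\mathrm{span}(e,b)$ consists of the vectors that are constant on each sign class of $b$. In particular, $r$ is not random.

Only the part of $z'$ on $\{j:b_j>0\}$ is affected by the coins. Comparing with the ideal map at the same input bounds its norm by $R\alpha+10\tau\le100k\tau$. It is spread equally over the $\nu$ groups. Each coin stage thus has conditional variance at most $(100k\tau)^2/\nu=\sigma^2$, and the other stages have none. Assumptions 1–3 all hold.

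**A simulated oracle.** Samples reveal nothing, since the coins are fair. Any other call can be answered from a single $\Phi_v$ near a single point $X$.

Call a node *available* if it is a leaf, or a non-head with an opened child, or a head whose block contains two opened siblings. A query at an available node *opens* it.

Opening a non-root node $v$ reveals $a_v$ and $s_v$. It also reveals the parent's key if the parent is not a head. The key of an internal head is revealed when that head becomes available. Opening the root reveals $\beta$. The simulated oracle answers as follows:

- At an unavailable node, it uses the zero map for $\Phi_v$.
- At an available non-root node with $\mathrm{hd}(v)$ unavailable, it omits the second term of the fold.
- Otherwise it answers truthfully.

These answers depend only on revealed data.

An opened non-head has an opened child, and siblings have disjoint subtrees. So an opened internal head has at least two opened heads $m$ levels below it. Opening the root therefore requires $2^k$ opened leaves. Consequently, the first $2^k$ simulated answers are independent of $\beta$.

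**The two oracles rarely differ.** Given all revealed data, the key of an unavailable node is uniform. For a non-head, the key appears in none of the data. For a head, it appears only in the vectors $s_v$ of opened nodes in its block, and these nodes have distinct parents. Each such $s_v$ is masked by a uniform template that appears nowhere else in the data. So the likelihood of the data does not depend on the key.

The true and simulated maps agree near the query point unless one of the following occurs:

- $v$ is unavailable and $\|\Pi(X)^\top a_v\|\ge\tau$;
- $v$ is available, $\mathrm{hd}(v)$ is not, and $|\langle b,\psi(z)\rangle|\ge\tau$.

Both events have the form $\|B^\top a\|\ge\tau$, where $\|B\|_F\le2R$ and $a$ is conditionally a uniform key. The vector $B^\top a$ is a sum of fixed vectors with independent random signs, and their squared norms total at most $8R^2/n$. Its expected norm is thus at most $\tau/2$. McDiarmid's inequality gives
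$$\Pr(\|B^\top a\|\ge\tau)\le\exp\big(-n\tau^2/(64R^2)\big)\le2^{-k}/20.$$
So the oracles agree on the first $2^k$ calls with probability at least $19/20$.

**Conclusion.** Suppose an algorithm has expected cost at most $2^k/10$ on every instance. By Markov's inequality and the coupling above, it identifies $\beta$ with probability at most $\frac12+\frac1{20}+\frac1{10}=0.65$.

Either task in the theorem identifies $\beta$ with probability at least $8/9$. For the first, $\beta x\le0$ implies $F'(x)^2\ge1/8$, so the sign of the output is wrong with probability at most $0.08$. For the second, take the prescribed point $x=r$. The two possible values of $F(r)$ differ by more than $0.6$, and Chebyshev's inequality applies.

Both tasks therefore cost more than $2^k/10\ge\exp(c\Gamma)$. ∎
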